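# Below the Simplex Barrier: The Exact Minimum Defect of Balanced Prototype Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharma and Mourya showed that a balanced equal-norm code of $C$ prototypes in $\mathbb R^d$ has simplex defect greater than one whenever $C>d+1$. Their dichotomy gives no size for the gap and does not identify the best prototypes.

We determine the minimum mean defect for every $d$ and every $C$ with $d+1\le C\le 2d$. The unique minimizer consists of $C-d$ mutually orthogonal regular simplices whose sizes differ by at most one. When $C-d$ divides $C$, this code also uniquely minimizes the worst-class defect. The underlying inequality needs no balance assumption, so it solves Fejes Tóth's sum-of-distances problem throughout the same range. A variant of the proof identifies the minimizer of the logarithmic energy. For the optimal code, the operational score $U$ and the auxiliary score $\sqrt{U_2}$ agree up to a factor $1+O(1/C)$, which yields the exact false-acceptance exponent under isotropy.

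## 1 Introduction

A prototype classifier for open-set recognition fixes one point per known class. It rejects a feature unless that feature is much closer to one prototype than to the others. The usual choice of prototypes is a regular simplex, which needs $d\ge C-1$ dimensions.

**Balanced codes and their defect.** Sharma and Mourya [1] extended the analysis of this rule to prototypes of equal norm and zero sum. They assign to class $j$ a defect $\lambda_j\ge1$, the ratio of the quadratic and arithmetic means of the distances from its prototype to the others. Their sharp dichotomy [1, Theorem 11] says that all $\lambda_j$ equal one exactly for the regular simplex. Hence $\max_j\lambda_j>1$ when $C>d+1$.

**The theory gap.** *How small can the defect be once the simplex no longer fits, and which code attains the minimum?* Optimizing the prototypes for given $(C,d)$ is left open in [1]. For the mean defect, it amounts to maximizing the sum of pairwise distances on a sphere, a problem going back to Fejes Tóth [2]. To our knowledge, the only solved case with $d+2\le C<2d$ was $(C,d)=(5,3)$, by a computer proof [3].

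**Contributions.**

1. **A quantitative dichotomy (Section 4).** Corollary 3 gives an explicit lower bound on the defect for all $C>d$.
2. **A rounding inequality (Section 5).** Lemma 4 is an inequality for orthogonal projections that detects the integrality of the simplex sizes.
3. **The exact optimum (Section 6).** For $d+1\le C\le2d$, Theorem 5 gives the minimum mean defect, the maximum sum of distances, and the unique extremal code. Theorem 6 treats the product of distances.
4. **Consequences for rejection (Section 7).** For the optimal code, the inner level $\theta^2/2$ in the ball sandwich of [1] improves to $\frac{C-2}{C-1}\theta^2$.

**Summary of theoretical results.** Let $d+1\le C\le 2d$, and split $C$ into $k=C-d$ integers $n_1,\dots,n_k$ that differ by at most one. Every balanced code satisfies

$$
\max_j\lambda_j\ \ge\ \Big(\frac1C\sum_j\frac1{\lambda_j}\Big)^{-1}\ \ge\ \frac{2\sqrt{C(C-1)}}{2C-1-\frac1C\sum_{i=1}^k n_i(\sqrt{n_i}-\sqrt{n_i-1})^2}.
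$$

Up to congruence, exactly one code attains the second inequality.

**Paper structure.** Sections 2 and 3 cover earlier work and notation. Sections 4–6 prove the main results, Section 7 applies them, and Section 8 lists what remains open. Appendix A completes the range $3d/2<C\le2d$.

## 2 Related Work

**Sums of distances.** The regular simplex and the cross-polytope maximize the sum of distances for $C=d+1$ and $C=2d$, respectively. Both are universally optimal [4]. Hou and Shao [3] settled five points on $S^2$ by interval arithmetic. Barg, Boyvalenkov and Stoyanova [5] give explicit linear programming bounds covering $d+1\le C\le2d$, and Section 7 compares these with the exact values. Recent exact results such as [6] concern particular small pairs $(C,d)$ outside this range.

**Orthogonal simplices.** The extremal configurations themselves are well known. Dragnev and Musin [7] proved that two orthogonal simplices minimize the logarithmic energy of $d+2$ points. They conjectured that, for $2\le k\le d$, every local minimum with $d+k$ points consists of $k$ orthogonal regular simplices. They also listed Riesz potentials and balanced configurations as open directions. Theorem 6 proves their conjecture for global minima.

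Musin [8] obtained orthogonal simplices as optimizers among codes already assumed to have no acute angles. Within that same class, Alcala et al. [9] showed that nearly equal simplices, which they call high-entropy codes, minimize cross-entropy at high temperature. We assume nothing about angles.

**Techniques.** Passing to the linear dependencies of a configuration is Gale duality, and a matrix of such dependencies is central to the study of stationary points in [7]. Lemma 4 is in the spirit of Bollobás's inequality for clique counts [10], where the extremal probability vectors are also uniform. Appendix A uses Ky Fan's maximum principle.

## 3 Preliminaries

**Notation.** Throughout, $s_1,\dots,s_C$ are unit vectors in $\mathbb R^d$, with Gram matrix $G$, and $k:=C-d\ge1$. Defects and scores are scale invariant, so taking radius one loses nothing. Congruence allows relabeling, and sums over $i\ne j$ with both indices free run over ordered pairs. The next two assumptions follow [1].

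**Assumption A1′ (Balanced code).** The prototypes are distinct and $\sum_js_j=0$. Let $A_j$ and $B_j$ be the mean and the mean square of the distances $\|s_i-s_j\|$, $i\neq j$. Put

$$
\lambda_j:=\frac{\sqrt{B_j}}{A_j},\qquad \bar\lambda:=\Big(\frac1C\sum_j\lambda_j^{-1}\Big)^{-1}.
$$

Balance gives $B_j=2C/(C-1)$. The *mean defect* $\bar\lambda$ therefore equals $\sqrt{1+\mathrm{CV}_d^2}$, where $\mathrm{CV}_d$ is the population coefficient of variation of the pairwise distances.

**Assumption A2 (Scores).** For $z\in\mathbb R^d$, let $d_{\min}(z)$ be the distance to a nearest prototype $s_{j^*}$. Let $\mu(z)$ and $\nu(z)$ be the mean and the mean square of the other $C-1$ distances. The scores are $U:=d_{\min}/\mu$ and $U_2:=d_{\min}^2/\nu$.

**The distance energy.** For $i\ne j$ define

$$
e_{ij}:=\frac{\|s_i-s_j\|}{\sqrt2}-1,\qquad r_j:=\sum_{i:\,i\ne j}e_{ij}^2,\qquad E:=\sum_jr_j .
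$$

Then $G_{ij}=-2e_{ij}-e_{ij}^2$.

**Auxiliary functions.** For $0\le p<1$ let

$$
c:=\sqrt{1-p},\qquad w:=\frac1{1+c},\qquad h:=w^2,\qquad g:=ph=\frac{1-c}{1+c}.
$$

We have $wp=1-c$, $g'=h/c$ and $g''=(1+3c)/(2c^3(1+c)^3)$. The Taylor coefficients of $w=(1-\sqrt{1-p})/p$ are positive. Hence $w,h,g$ and $gg'$ have nonnegative derivatives of all orders on $[0,1)$.

**The orthogonal simplex code.** Suppose $C\le2d$, so that $m:=\lfloor C/k\rfloor\ge2$. Write $C=n_1+\dots+n_k$ with $n_i\in\{m,m+1\}$. Split $\mathbb R^d$ into orthogonal subspaces of dimensions $n_i-1$, and place in each a centered regular simplex of $n_i$ unit vectors. We call this balanced code $\mathcal T(C,d)$.

A vertex of a simplex of size $n$ has $r_j=(\sqrt n-\sqrt{n-1})^2=g(1/n)$. Put $a:=1/(m+1)$ and $b:=1/m$. Let $L(p)=\alpha p-\beta$ be the affine function that agrees with $g$ at $a$ and $b$, so that $\beta=h(b)-h(a)$. The energy of $\mathcal T(C,d)$ is

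$$
E_*:=\sum_{i=1}^kn_i\,g(1/n_i)=\alpha k-\beta C. \tag{1}
$$

## 4 Distance Energy and a Quantitative Dichotomy

The energy determines both the defect and the sum of distances.

**Lemma 1 (Energy identities).** *For arbitrary unit vectors,*

$$
2\sqrt2\sum_{i<j}\|s_i-s_j\|=C(2C-1)-E-\Big\|\sum_js_j\Big\|^2 .
$$

*Under A1′,*

$$
\frac1{\lambda_j}=\frac{2C-1-r_j}{2\sqrt{C(C-1)}}=1-\frac{r_j-g(1/C)}{2\sqrt{C(C-1)}} .
$$

*Proof.* Summing the entries of $G$ gives $\|\sum_js_j\|^2=C-2\sum_{i\ne j}e_{ij}-E$, which rearranges to the first identity. Under A1′ each row of $G$ sums to zero, so $2\sum_{i:\,i\ne j}e_{ij}=1-r_j$. Hence $A_j=(2C-1-r_j)/(\sqrt2(C-1))$. Finally, $g(1/C)=2C-1-2\sqrt{C(C-1)}$. ∎

The kernel of $G$ has dimension at least $k$. Let $P$ be the orthogonal projection onto a $k$-dimensional subspace of it, and put $p_j:=P_{jj}$. No coordinate vector lies in the kernel, so $p_j<1$. From $P^2=P$ and $PG=0$ we get

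$$
\sum_jp_j=k,\qquad \sum_{i:\,i\ne j}P_{ij}^2=p_j(1-p_j),\qquad p_j=\sum_{i:\,i\ne j}P_{ij}(2e_{ij}+e_{ij}^2). \tag{2}
$$

Let $W_{ij}:=P_{ij}^2/(p_ip_j)\in[0,1]$, with $W_{ij}:=1$ if $p_ip_j=0$.

**Lemma 2 (Energy bound with remainder).** *For arbitrary unit vectors, with $\chi:=gg'$,*

$$
E\ \ge\ \sum_jg(p_j)+\sum_{i,j}\chi(p_j)P_{ij}^2(1-W_{ij}).
$$

*Proof.* Write $c_j,w_j$ for the values of $c,w$ at $p_j$. Put $\rho_{ij}:=p_i+p_j-2P_{ij}\geq 0$ and $x_{ij}:=w_j\rho_{ij}/2$. Then

$$
w_jP_{ij}=1-c_j-x_{ij}+\tfrac12w_j(p_i-p_j).
$$

Since $w$ is increasing and $e_{ij}=e_{ji}$,

$$
\sum_{i\ne j}w_j(p_i-p_j)e_{ij}^2=-\tfrac12\sum_{i\ne j}(w_i-w_j)(p_i-p_j)e_{ij}^2\le0 .
$$

Multiply the last identity in (2) by $w_j$, sum over $j$, and apply these two facts to the quadratic terms. Completing squares then gives

$$
\begin{aligned}
E&\ge\sum_jw_jp_j+\sum_{i\ne j}\big[(c_j+x_{ij})e_{ij}^2-2w_jP_{ij}e_{ij}\big]\\
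&\ge\sum_jw_jp_j-\sum_{i\ne j}\frac{w_j^2P_{ij}^2}{c_j+x_{ij}}
=\sum_jg(p_j)+\sum_{i\ne j}g'(p_j)P_{ij}^2\frac{x_{ij}}{c_j+x_{ij}} .
\end{aligned}\tag{3}
$$

The equality uses (2) and $wp-p(1-p)w^2/c=g$.

If $P_{ij}\ne0$, then $\rho_{ij}-p_j(1-W_{ij})=(p_i-P_{ij})^2/p_i\ge0$. Thus $x_{ij}\ge(1-c_j)(1-W_{ij})/2$, and

$$
\frac{x_{ij}}{c_j+x_{ij}}\ge\frac{(1-c_j)(1-W_{ij})}{2c_j+(1-c_j)(1-W_{ij})}\ge g(p_j)(1-W_{ij}).\qquad∎
$$

**Corollary 3 (Quantitative dichotomy).** *Under A1′, for every $C>d$,*

$$
1-\frac1{\bar\lambda}\ \ge\ \frac{g(1-d/C)-g(1/C)}{2\sqrt{C(C-1)}}\ \ge\ \frac{C-d-1}{8C^2}.
$$

*Proof.* Lemma 2 and Jensen's inequality give $E\ge Cg(k/C)$. Now use Lemma 1 and $g'\ge1/4$. ∎

**Interpretation.** When $k$ divides $C$, the code $\mathcal T(C,d)$ attains the first bound. Otherwise Jensen's inequality behaves as though simplices of the fractional size $C/k$ existed. The remainder in Lemma 2 will recover this loss.

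## 5 A Rounding Inequality for Projections

**Lemma 4 (Rounding).** *Let $m\ge2$ be an integer, $a=1/(m+1)$ and $b=1/m$. Let $S\in C^3[0,1)$ satisfy $S''>0$, $S'''\ge0$ and $S(a)=S(b)=0$. Let $\chi:[0,1)\to\mathbb R$ be positive on $(0,1)$, with*

$$
\frac{S(p)}p+\chi(p)>S'(b)\qquad(0<p<1). \tag{4}
$$

*Then every orthogonal projection $P$ with diagonal entries $p_j<1$ satisfies*

$$
\sum_jS(p_j)+\sum_{i,j}\chi(p_j)P_{ij}^2(1-W_{ij})\ge0. \tag{5}
$$

*Equality forces $P$ to be block diagonal after relabeling, with each block of some size $n\in\{m,m+1\}$ and with $|P_{ij}|=1/n$ on that block.*

*Condition (4) holds whenever $\chi(p)\ge Kp$ for a constant $K$ with $S''(b)<2Km$.*

*Proof.* By Jensen's inequality,

$$
S(p)+mS\Big(\frac{1-p}m\Big)\ge(m+1)S(a)=0. \tag{6}
$$

*Reduction to probability vectors.* An index with $p_j=0$ has a zero row and contributes $S(0)>0$, so we may discard it. Since $\sum_iP_{ij}^2=p_j$, the left side of (5) is then $\sum_ip_i\Psi(\pi^{(i)})$, where $\pi^{(i)}_j:=P_{ij}^2/p_i=p_jW_{ij}$ and

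$$
\Psi(\pi):=\sum_j\pi_j\Big[\frac{S(p_j)}{p_j}+\chi(p_j)\Big(1-\frac{\pi_j}{p_j}\Big)\Big].
$$

Each $\pi^{(i)}$ lies in the polytope $\{0\le\pi_j\le p_j,\ \sum_j\pi_j=1\}$. The function $\Psi$ is concave, so it suffices to prove $\Psi\ge0$ at the vertices.

At a vertex, every coordinate but one equals $0$ or $p_j$. Denote the remaining coordinate by $u$ and its upper bound by $p$. Let $n$ be the number of other nonzero coordinates. We have $n\ge1$ because $u\le p<1$. Jensen's inequality gives

$$
\Psi\ge nS\Big(\frac{1-u}n\Big)+\frac upS(p)+u\chi(p)\Big(1-\frac up\Big). \tag{7}
$$

*Case $n<m$.* Use $S(x)\ge S'(b)(x-b)$, where $S'(b)>0$. This gives $\Psi\ge S'(b)\big(1-(n+u/p)b\big)\ge0$.

*Case $n>m$.* Use $S(x)\ge S'(a)(x-a)$, where $S'(a)<0$. This gives $\Psi\ge S'(a)\big(1-(n+u/p)a\big)\ge0$.

*Case $n=m$.* The right side of (7) is $uF(u)$, where

$$
F(u):=\frac{S(p)}p+\chi(p)\Big(1-\frac up\Big)-\int_0^1S'\Big(b-\frac{tu}m\Big)\,dt .
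$$

This function is concave on $[0,p]$ because $S'''\ge0$. We have $F(0)>0$ by (4) and $F(p)\ge0$ by (6). Hence $F\ge0$, and (5) follows.

*Equality.* No $p_j$ can vanish. The proof uses (4) only at the finitely many $p_j$, so (5) also holds with $(1-\varepsilon)\chi$ in place of $\chi$ for small $\varepsilon>0$. Equality therefore forces $P_{ij}^2(1-W_{ij})=0$ for all $i,j$.

Thus any two rows of $P$ are parallel or orthogonal, and $P$ splits into blocks of rank one and trace one. A block of size $n$ contributes $\sum S(p_j)\ge nS(1/n)\ge0$. This contribution vanishes only if the diagonal of the block is constant and $n\in\{m,m+1\}$.

*The sufficient condition.* The function

$$
u\mapsto \frac upS(p)+Ku(p-u)+mS\Big(b-\frac um\Big)
$$

has second derivative at most $-2K+S''(b)/m<0$ on $[0,p]$. It vanishes at $0$ and is nonnegative at $p$ by (6). Its derivative at $0$, which is $S(p)/p+Kp-S'(b)$, is therefore positive. ∎

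## 6 The Exact Minimum Defect

**Theorem 5 (Exact form of the dichotomy).** *Let $d+1\le C\le2d$.*

*(i) Any $C$ unit vectors in $\mathbb R^d$ satisfy $E\ge E_*$.*

*(ii) Under A1′,*

$$
\bar\lambda\ \ge\ \lambda_*(C,d):=\frac{2\sqrt{C(C-1)}}{2C-1-E_*/C}.
$$

*(iii) Any $C$ unit vectors in $\mathbb R^d$ satisfy*

$$
\sum_{i<j}\|s_i-s_j\|\le\frac{C(2C-1)-E_*}{2\sqrt2}.
$$

*In each part, equality holds exactly when the configuration is congruent to $\mathcal T(C,d)$. If $C-d$ divides $C$, then $\mathcal T(C,d)$ is also the unique balanced minimizer of $\max_j\lambda_j$, with value $\lambda_*$.*

*Proof.* Parts (ii) and (iii) follow from (i) and Lemma 1, since $\mathcal T(C,d)$ is balanced. For the last sentence, note that $\max_j\lambda_j\ge\bar\lambda$, and that all classes of $\mathcal T(C,d)$ have the same defect when $k\mid C$.

It remains to prove (i). Put $S:=g-L$ and $\chi:=gg'$. By (1) and (2), $E_*=\sum_jL(p_j)$. Lemmas 2 and 4 therefore give $E\ge E_*$ as soon as (4) holds.

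*Case $m\ge4$.* We have $\chi(p)\ge p/16$ and $S''(b)\le g''(1/4)<0.43<m/8$. The sufficient condition in Lemma 4 applies.

*Case $m=3$.* Condition (4) reads $h(p)+\chi(p)+\beta/p>g'(1/3)$. Here $\beta>0.0158$ and $g'(1/3)<0.3712$. At $p=1/4$, the convex function $h+\chi$ has value $0.31099\ldots$ and derivative $0.31828\ldots$. Its tangent there gives $h(p)+\chi(p)\ge0.2314+0.318p$. Hence

$$
h(p)+\chi(p)+\frac\beta p\ge0.2314+2\sqrt{0.318\cdot0.0158}>0.373 .
$$

*Equality for $m\ge3$.* If $E=E_*$, then $P$ has the block form of Lemma 4. It has $k$ blocks, and the remainder in Lemma 2 vanishes. So (3) is an equality and its last sum is zero.

Within a block of size $n$ this forces $x_{ij}=0$, that is, $P_{ij}=1/n$. The completed squares also vanish, so $e_{ij}=w_jP_{ij}/(c_j+x_{ij})$. This equals $0$ between blocks and $\sqrt{n/(n-1)}-1$ within a block. Thus $G$ is the Gram matrix of $\mathcal T(C,d)$.

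*Case $m=2$.* Here (4) fails. Appendix A proves the inequality and its equality case by a separate argument. ∎

**Interpretation.** For $k=1$ we get $\lambda_*=1$ and recover the regular simplex. Each further class beyond $d+1$ splits the optimal code into one more orthogonal simplex, until the cross-polytope is reached at $C=2d$.

### 6.1 The Product of Distances

The same code is optimal if the arithmetic mean of the distances is replaced by their geometric mean. The case $C=d+2$ is due to Dragnev and Musin [7].

**Theorem 6 (Logarithmic energy).** *For $d+1\le C\le2d$, the code $\mathcal T(C,d)$ is, up to congruence, the unique maximizer of $\prod_{i<j}\|s_i-s_j\|$ among $C$ unit vectors in $\mathbb R^d$.*

*Proof.* We may assume the points are distinct. Put $H_{ij}:=-G_{ij}$, $f(t):=t-\log(1+t)$ and $\tilde E:=\sum_{i\ne j}f(H_{ij})$. Then

$$
\sum_{i\ne j}\log\frac{\|s_i-s_j\|^2}2=C-\Big\|\sum_js_j\Big\|^2-\tilde E .
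$$

It suffices to show that $\mathcal T(C,d)$ uniquely minimizes $\tilde E$.

Let $\phi(y):=\sum_{n\ge0}y^n/(n+2)$, so that $y^2\phi(y)=-y-\log(1-y)$. For $|y|<1$ we have $f(t)\ge yt-y^2\phi(y)$, with equality only at $t=y/(1-y)$. By (2),

$$
\tilde E\ge\sum_jp_j-\sum_{i\ne j}P_{ij}^2\phi(P_{ij}).
$$

Now $P_{ij}^n\le W_{ij}^{n/2}(p_i^n+p_j^n)/2$. Use $\sqrt W\le1-(1-W)/2$ for $n=1$, and $W^{n/2}\le W$ for $n\ge2$. This gives

$$
\tilde E\ge\sum_j\tilde g(p_j)+\sum_{i,j}\tilde\chi(p_j)P_{ij}^2(1-W_{ij}),
$$

where $\tilde\chi:=\phi-\frac12-\frac p6$ and $\tilde g:=p-p(1-p)\phi=1+\frac{1-p}p\log(1-p)$.

We have $\tilde g'=\phi$, and $\mathcal T(C,d)$ has $\tilde E=\sum_in_i\tilde g(1/n_i)$. Let $\tilde\alpha p-\tilde\beta$ agree with $\tilde g$ at $a$ and $b$. We check (4) for $S=\tilde g-\tilde\alpha p+\tilde\beta$ and $\tilde\chi$.

For $m\ge3$, the sufficient condition applies, because $\tilde\chi\ge p/6$ and $\phi'(1/3)\le\frac13+\frac12<1$. For $m=2$ we have $\tilde\beta>0.046$ and

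$$
\frac{\tilde g(p)}p+\tilde\chi(p)\ge\frac12+\frac p3+\frac{p^2}3\ge0.47+\frac{8p}{15}.
$$

So (4) follows from $0.47+2\sqrt{0.046\cdot8/15}>0.78>\phi(1/2)$.

Lemma 4 now gives optimality. In the case of equality, $P$ has the block form of that lemma, and $\phi(P_{ij})=\phi(1/n)$ within a block of size $n$. Hence $P_{ij}=1/n$ there. The relation $H_{ij}=P_{ij}/(1-P_{ij})$ then identifies $\mathcal T(C,d)$. ∎

## 7 Practical Corollaries

For balanced codes, [1, Theorem 8] gives $\{U_2\le\theta^2/2\}\subseteq\{U\le\theta\}\subseteq\{U_2\le\theta^2\}$ for $0\le\theta<1$. The first and last of these sets are unions of balls. For the optimal code, the two levels nearly coincide.

**Corollary 7 (Sharper ball sandwich).** *For $\mathcal T(C,d)$ with $C\ge3$,*

$$
U_2\le U^2\le\frac{C-1}{C-2}\,U_2 .
$$

*In particular, $\{U_2\le\frac{C-2}{C-1}\theta^2\}\subseteq\{U\le\theta\}$. No balanced code with the same $(C,d)$ satisfies $U^2\le KU_2$ everywhere with $K<\lambda_*^2$.*

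*Proof.* Let $u:=2z/(1+\|z\|^2)$ and $y_j:=\langle u,s_j\rangle$. Then $\|u\|\le1$ and $\|z-s_j\|^2=(1+\|z\|^2)(1-y_j)$. The eigenvalues of $\sum_js_js_j^{\mathsf T}$ are $n_i/(n_i-1)\le2$, so $\sum_jy_j^2\le2$.

For $j\ne j^*$ we have $2y_j\le\langle u,s_j+s_{j^*}\rangle\le\sqrt2$. Hence

$$
(\sqrt{1-y_j}-1)^2=\frac{y_j^2}{(1+\sqrt{1-y_j})^2}\le\frac{y_j^2}2 .
$$

The numbers $\sqrt{1-y_j}$, $j\ne j^*$, therefore have variance at most $1/(C-1)$. Their mean square is $1+y_{j^*}/(C-1)\ge1$. It follows that $1\ge\mu^2/\nu\ge1-1/(C-1)$, which is the first claim.

The last claim follows from Theorem 5, since $U^2/U_2\to\lambda_j^2$ as $z\to s_j$. ∎

By Corollary 3, the order $1/C$ of the error cannot be improved when $C-d$ is proportional to $C$.

**Corollary 8 (Exact false-acceptance exponent).** *Fix $\theta\in(0,1)$. Let $Z$ be uniform on $S^{d-1}$, and put $\mathrm{FAR}(\theta):=\mathbb P(U(Z)\le\theta)$ for the code $\mathcal T(C,d)$. As $d\to\infty$ with $d+1\le C\le2d$,*

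$$
\frac1d\log\mathrm{FAR}(\theta)\to\frac12\log\big(\theta^2(2-\theta^2)\big).
$$

*Proof.* By [1, Theorem 8(iii)], a unit vector $z$ has $U_2(z)\le\rho$ exactly when $\max_j\langle z,s_j\rangle\ge t(\rho):=(1-\rho)/(1+\rho/(C-1))$. Write $p_{\rm cap}(t):=\mathbb P(Z_1\ge t)$. Corollary 7 gives

$$
p_{\rm cap}\Big(t\big(\tfrac{C-2}{C-1}\theta^2\big)\Big)\le\mathrm{FAR}(\theta)\le C\,p_{\rm cap}\big(t(\theta^2)\big).
$$

Both cap thresholds tend to $1-\theta^2$. The density of $Z_1$ is proportional to $(1-x^2)^{(d-3)/2}$, so $\frac1d\log p_{\rm cap}(t)\to\frac12\log(1-t^2)$ locally uniformly on $(0,1)$. ∎

### 7.1 Numerical Illustrations

The table compares Theorem 5 with the linear programming bound [5, (8)], halved to count unordered pairs.

| $(C,d)$ | Simplex sizes | $\lambda_*$ | Maximum distance sum | Bound from [5] |
|---|---|---|---|---|
| $(5,3)$ | $3,2$ | 1.00829 | 15.681 | 15.703 |
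| $(6,4)$ | $3,3$ | 1.00509 | 23.120 | 23.143 |
| $(7,4)$ | $3,2,2$ | 1.00800 | 31.824 | 31.853 |
| $(10,8)$ | $5,5$ | 1.00155 | 66.978 | 67.005 |

## 8 Conclusion

For every size between the simplex and the cross-polytope, one code uniquely minimizes the mean defect and maximizes both the sum and the product of distances. In this range, the strict inequality in the dichotomy of [1] is replaced by an exact value.

**Limitations and future work.** For $C>2d$ we have only Corollary 3, which we do not claim is sharp. When $C-d$ does not divide $C$, the minimum of $\max_j\lambda_j$ is only bracketed between $\lambda_*$ and $2\sqrt{C(C-1)}/(2C-1-g(1/m))$. Theorem 6 does not classify local minima. We make no claim about the accuracy of trained networks.

## Appendix A: Full Proof of Theorem 5(i) for $m=2$

Here $\alpha=0.4233141\ldots$ and $\beta=0.0400842\ldots$, and $S=g-L$ as before. Write $t_{ij}:=|P_{ij}|$ for $i\ne j$. For any $\Lambda>1$, (2) gives

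$$
\Lambda r_j-p_j=\sum_{i:\,i\ne j}\big[(\Lambda-P_{ij})e_{ij}^2-2P_{ij}e_{ij}\big]\ge-\sum_{i:\,i\ne j}\frac{t_{ij}^2}{\Lambda-t_{ij}}. \tag{8}
$$

Equality requires $P_{ij}\ge0$ and $e_{ij}=P_{ij}/(\Lambda-P_{ij})$ for all $i\ne j$.

Put $\tau:=1/\sqrt{12}$, and join $i$ to $j$ when $t_{ij}>\tau$. Since $p_j(1-p_j)\le1/4$, every vertex has degree at most two by (2). Each component is therefore a path, possibly a single vertex, or a cycle. Define

$$
V(p):=p-\Lambda L(p)-\frac{p(1-p)}{\Lambda-\tau},\qquad
\omega(t):=\frac{t^2}{\Lambda-t}-\frac{t^2}{\Lambda-\tau}.
$$

Because $\omega\le0$ on $[0,\tau]$, summing (8) over a component $Q$ gives

$$
\Lambda\sum_{j\in Q}\big(r_j-L(p_j)\big)\ \ge\ Y:=\sum_{j\in Q}V(p_j)-2\sum_{\text{edges }ij\text{ of }Q}\omega(t_{ij}). \tag{9}
$$

We show that $Y\ge0$, choosing $\Lambda$ separately for each component. Summing over components then gives $E\ge E_*$. We will use the identities

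$$
\Lambda g(p)=p-\frac{p(1-p)}{\Lambda-p},\qquad g'(p)=\frac1{\Lambda(\Lambda-p)}\qquad\text{when }\Lambda=1+\sqrt{1-p}. \tag{10}
$$

**Step 1: A single edge.** Let $t$ be its weight, let $p$ be the mean of its two diagonal entries, and take $\Lambda=1+\sqrt{1-p}$. Positive semidefiniteness and (2) give $\tau<t\le p$ and $t^2\le p(1-p)$. By the convexity of $V$, the bound $\Lambda-t\ge\Lambda-p$, and (10),

$$
\frac Y{2\Lambda}\ge S(p)+\big(p(1-p)-t^2\big)\,g'(p)\,\frac{p-\tau}{\Lambda-\tau}. \tag{11}
$$

This is positive if $p<1/3$ or $p>1/2$. For $p=1/2$ it is positive unless $t=1/2$, in which case it is zero.

Let $1/3\le p<1/2$, and write $S(p)=\gamma(p)(p-\frac13)(p-\frac12)$. The function $\gamma$ is a second divided difference of $g$, so it is convex because $g^{(4)}\ge0$. Its endpoint values are

$$
\gamma(\tfrac13)=6\big(\alpha-g'(\tfrac13)\big)<0.3129,\qquad \gamma(\tfrac12)=6\big(g'(\tfrac12)-\alpha\big)<0.3719 .
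$$

Thus $\gamma(p)\le0.3129+0.354(p-\frac13)$. The tangent to $g'$ at $1/3$ gives $g'(p)\ge0.3711+0.528(p-\frac13)$. Hence $\gamma\le0.85g'$.

Using $t\le p$, we see that (11) is positive provided

$$
2p(p-\tau)-0.85\big(p-\tfrac13\big)(\Lambda-\tau)>0 .
$$

Since $\sqrt{1-p}\le\frac{25}{24}-\frac23p$, the left side is at least $2.566p^2-2.2563p+0.4966$. This quadratic has negative discriminant.

**Step 2: Estimates for the other components.** From now on, $\Lambda=1+\sqrt{2/3}$. Then

$$
V(p)=(0.654526\ldots)\,p^2-(0.423475\ldots)\,p+0.072812\ldots\ \ge\ 0.6545(p-0.3235)^2+0.0043. \tag{12}
$$

In particular, $Y>0$ for an isolated vertex.

In a component with at least three vertices, each edge has an endpoint of degree two. Its weight therefore satisfies $t^2\le\frac14-\frac1{12}=\frac16$. The ratios $\omega(t)/(t-\tau)=t^2/((\Lambda-t)(\Lambda-\tau))$ and $\omega(t)/(t^2-\tau^2)$ increase with $t$. Evaluating them at $t^2=1/6$ gives

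$$
\omega(t)\le0.0775(t-\tau),\qquad \omega(t)\le0.1112(t^2-\tau^2). \tag{13}
$$

If $t^2\le0.24-\frac1{12}$, the second constant improves in the same way to $0.1055$.

**Step 3: A path on three vertices.** Let $q$ be the diagonal entry of the middle vertex. The two squared weights sum to at most $q(1-q)$.

If $q\le0.4$, the improved constant applies, and (12) gives

$$
Y\ge0.8655q^2-0.6345q+0.1165>0,
$$

since the discriminant is negative. If $q\ge0.4$, then (12) and (13) give

$$
Y\ge0.8769q^2-0.6459q+0.1184 .
$$

This is positive at $q=0.4$ and increasing beyond it.

**Step 4: Paths and cycles on $n\ge4$ vertices.** Let $N$ be the number of edges. Let $A$ be the adjacency matrix of $Q$, with each edge given the sign of $P_{ij}$. Its eigenvalues $\xi_i$ lie in $[-2,2]$. The principal submatrix $P_Q$ satisfies $0\preceq P_Q\preceq I$, so for every real $y$,

$$
2\sum_{\text{edges}}t_{ij}-y\sum_{j\in Q}p_j=\operatorname{tr}\big(P_Q(A-yI)\big)\le\sum_i[\xi_i-y]_+ .
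$$

By (12), $V(p)/0.0775\ge yp-v$ for $(y,v)=(1,\,0.3)$ and for $(y,v)=(\frac34,\,0.204)$. Together with (13) and $2\tau>0.577$, this gives

$$
\frac Y{0.0775}\ge0.577N-vn-\sum_i[\xi_i-y]_+ .
$$

For a cycle, take $y=1$. On $[-2,2]$ we have $[\xi-1]_+\le\xi^2(\xi+2)/15$, since $\xi^3+2\xi^2-15\xi+15$ has minimum $5/27$ on $[1,2]$. Also $\operatorname{tr}A^2=2n$ and $\operatorname{tr}A^3=0$. The right side is therefore at least $(0.277-\frac4{15})n>0$.

For a path, take $y=\frac34$. The eigenvalues are $2\cos(i\pi/(n+1))$, $1\le i\le n$, and we need

$$
\sum_i[\xi_i-\tfrac34]_+<0.373n-0.577 .
$$

For $n=4,5,6$, the left side is below $0.87,\ 1.24,\ 1.55$, while the right side equals $0.915,\ 1.288,\ 1.661$. For $n\ge7$, apply $[\xi-\frac34]_+\le\xi^2/3$ to the positive eigenvalues, whose squares sum to $n-1$. The resulting bound $(n-1)/3$ suffices. So $Y>0$ in all these cases.

**Step 5: A triangle.** Conjugating $P_Q$ by a diagonal sign matrix makes its off-diagonal entries all negative or all positive.

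In the negative case, $P_Q\succeq0$ gives $\sum_{j\in Q}p_j>6\tau$. By (12) and convexity, $\sum V(p_j)>0.12$. By (13), $2\sum\omega(t_{ij})<0.06$. So $Y>0$.

In the positive case, write the diagonal entries as $\frac13+\delta_i$, and the weight of the edge opposite vertex $i$ as $\frac13+\epsilon_i$, for $i=1,2,3$. Put $\Delta:=\sum\delta_i$ and $\sigma:=-\sum\epsilon_i$.

From $P_Q\succeq0$ we get $\eta_i:=(\Delta-\delta_i)/2-\epsilon_i\ge0$, and $\sum\eta_i=\Delta+\sigma$. Testing $P_Q\preceq I$ on the all-ones vector gives $\Delta\le2\sigma$. Also $\epsilon_i>\tau-\frac13>-0.045$. Hence

$$
-\sigma\le\Delta\le2\sigma,\qquad 0\le\sigma\le0.135 .
$$

By (10), $V(\frac13)=2\omega(\frac13)$, and by (12), $0<V'(\frac13)<0.013$. For $t=\frac13+\epsilon$ we have the exact expansion

$$
\omega(t)=\omega(\tfrac13)+\Big(\frac12-\frac2{3(\Lambda-\tau)}\Big)\epsilon+\Big(\frac3{2(\Lambda-t)}-\frac1{\Lambda-\tau}\Big)\epsilon^2 .
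$$

The linear coefficient is $0.0636\ldots$, and the quadratic coefficient is below $0.411$ for $t^2\le1/6$. Therefore

$$
Y\ge V'(\tfrac13)\Delta+0.654\|\delta\|^2+0.127\sigma-0.822\|\epsilon\|^2. \tag{14}
$$

Put $M:=-\sigma\Delta/2+0.045(\Delta+\sigma)$. The definition of $\eta$ gives

$$
\|\epsilon\|^2=-\frac{\sigma\Delta}2-\frac12\langle\epsilon,\delta\rangle-\langle\epsilon,\eta\rangle\le M+\frac1{10}\|\epsilon\|^2+\frac58\|\delta\|^2 .
$$

So $\|\epsilon\|^2\le\frac{10}9M+\frac{25}{36}\|\delta\|^2$.

If $\Delta\ge0$, then $M\le0.135\sigma$ and $V'(\frac13)\Delta\ge0$. If $\Delta<0$, then $M\le\sigma^2/2+0.045\sigma\le0.113\sigma$ and $V'(\frac13)\Delta\ge-0.013\sigma$. In both cases (14) yields

$$
Y\ge0.08\|\delta\|^2+0.003\sigma\ge0 .
$$

If $Y=0$, then $\delta=0$ and $\sigma=0$, which force $\eta=0$ and $\epsilon=0$.

**Step 6: Equality.** Suppose $E=E_*$. Then every component is an edge with $p_j=t_{ij}=\frac12$ or a triangle with $p_j=t_{ij}=\frac13$. By (2), all entries of $P$ between components vanish, and there are $k$ components.

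Equality also holds in (8), with $\Lambda=1+\sqrt{1-1/n}$ on a component of size $n$. This gives $e_{ij}=0$ between components and $e_{ij}=\sqrt{n/(n-1)}-1$ within them. The configuration is therefore congruent to $\mathcal T(C,d)$. ∎

## References

[1] M. Sharma and R. K. Mourya. Beyond the simplex: balanced prototype geometry for scorer-agnostic open-set recognition. arXiv:2606.01883.

[2] L. Fejes Tóth. On the sum of distances determined by a pointset. *Acta Math. Acad. Sci. Hungar.* 7 (1956), 397–401.

[3] X. Hou and J. Shao. Spherical distribution of 5 points with maximal distance sum. arXiv:0906.0937.

[4] H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.* 20 (2007), 99–148.

[5] A. Barg, P. Boyvalenkov and M. Stoyanova. Bounds for the sum of distances of spherical sets of small size. arXiv:2105.03511.

[6] L. Kryvonos, L. Liehr and M. A. Taylor. Energy minimization for eight points on the sphere. arXiv:2609.22077.

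[7] P. D. Dragnev and O. R. Musin. Log-optimal $(d+2)$-configurations in $d$-dimensions. arXiv:1909.09909.

[8] O. R. Musin. Majorization and minimal energy on spheres. arXiv:2001.04067.

[9] J. Alcala, R. Andreeva, V. A. Kobzar, D. G. Mixon, S. Na, S. Sule and Y. Xie. Neural collapse in the orthoplex regime. arXiv:2603.20587.

[10] B. Bollobás. On complete subgraphs of different orders. *Math. Proc. Cambridge Philos. Soc.* 79 (1976), 19–24.
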